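# Limits of centroid tracking by constant-speed UAVs circling a constant-velocity target

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the centroid of $n$ fixed-wing UAVs can follow a target while each vehicle flies around a circle that moves with the target. The vehicles are planar unicycles with constant speeds. The target has a constant nonzero velocity and is slower than every vehicle. We prove that exact circles and exact centroid tracking are incompatible for every finite team, whatever its speeds, radii, centres, phases and directions, and we give an explicit lower bound on the centroid error.

For a common speed and a common radius $R$, we determine the best error as $n\to\infty$. If the centres may be offset from the target, it is asymptotic to $BRq^n$, where $B$ and $q<1$ are given by complete elliptic integrals of the speed ratio. If the circles are centred on the target, it has order $q^{n/2}$ for even $n$ and $1/n$ for odd $n$. For such teams, no controller with a fixed turning-rate bound can make both the centroid error and the radial error of smaller order. When that bound exceeds the peak turning rate of circular flight, large teams attain these orders with zero centroid error. We also show that the beacon-based controller, with the target as its reference, has an error floor that does not decrease with team size.

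## I. Introduction

### A. Background and motivation

A fixed-wing aircraft cannot slow down to match a slow target, so it has to loiter around it. Sun, Garcia de Marina, Anderson and Yu [1] proposed a controller for a group of such aircraft with constant, possibly non-identical speeds. One term steers the group centroid along a reference trajectory. A second term, the beacon law, is meant to make each vehicle circle the reference point.

The two terms interfere. The authors of [1] expect that the two tasks can rarely be carried out perfectly together, and they support the combined law by simulations and flight tests. This leaves open how much of the conflict is caused by their particular law. A better design might choose phases, radii and directions so that the motions of the vehicles cancel exactly. For a stationary target this is easy: two identical vehicles at opposite points of a circle suffice.

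We show that exact cancellation becomes impossible as soon as the target moves with a constant nonzero velocity. For identical vehicles we also determine how closely it can be approached.

### B. Related papers

Centroid tracking with separate velocity and spacing terms is due to Klein and Morgansen [2], who considered unit speeds. Spacing inputs that do not disturb the centroid are discussed in [3], and [1] extends the framework to non-identical speeds. The beacon law comes from Paley, Leonard and Sepulchre [4]. Circular formations with stationary centres are treated in [5] for identical speeds and in [6] for non-identical speeds. General feasibility conditions for coordinating constrained vehicles appear in [7].

For moving targets, Frew, Lawrence and Morris [8] phase vehicles on a standoff circle by adjusting their airspeeds. The closest constant-speed studies are those of Kingston and Beard [9], on splay configurations about a moving target, and Paley and Peterson [10], on circular formations in a steady flow. A uniform flow is equivalent to a constant target velocity. The time-phase in Lemma 1 and the *time-splay* formation, in which vehicles follow one another at equal time intervals, are taken from [10]. To our knowledge, the literature gives neither a lower bound on the centroid error over all formations nor its optimal dependence on team size.

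Two classical ideas enter our proofs. The upper bound for time-splay formations is an instance of the exponential convergence of the trapezoidal rule [11]. The lower bounds use power-sum and Fejér-kernel arguments in the tradition of Turán [12].

### C. Contributions and paper organization

All results concern a target with constant nonzero velocity that is slower than every vehicle.

1. Every finite team flying exact circles has a positive centroid error, with an explicit lower bound (Theorem 3).
2. For a common speed and radius, we find the optimal error asymptotically, including its constant (Theorem 1). If the circles must be centred on the target, the optimal order depends on the parity of $n$ (Theorem 2).
3. The lower bounds extend to approximately circular motion under any controller with bounded turning rate (Theorem 4). For large identical teams with enough turning authority, the resulting trade-off has the correct order (Theorem 5).
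4. Distinct speeds on exact circles of fixed radii generically give a centroid error of at least the mean radius (Proposition 1). The controller of [1], with the target as its reference, has a lag that no velocity gain removes (Proposition 2).

The formal spacing requirement in [1] is only bounded distance. Our theorems concern the stronger, circular pattern at which its spacing law aims. The upper bounds are achieved by trajectories, and we do not design feedback laws to stabilize them.

Section II formulates the problem. Section III treats exact circles and Section IV approximate ones. Section V evaluates the bounds, and Section VI concludes.

## II. Background, preliminaries and problem description

### A. Notations

We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Let $K(\cdot)$ and $E(\cdot)$ be the complete elliptic integrals of the first and second kind, as functions of the modulus. For $0<\kappa<1$, put $\kappa'=\sqrt{1-\kappa^2}$, $E=E(\kappa)>1$, and

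$$
h=\int_1^{1/\kappa}\sqrt{\frac{1-\kappa^2s^2}{s^2-1}}\,ds=K(\kappa')-E(\kappa'),\qquad
H=\frac{h}{\kappa'^2}=\int_0^{\pi/2}\frac{\sin^2x\,dx}{\sqrt{1-\kappa'^2\sin^2x}}. \tag{1}
$$

These identities follow from the substitution $\kappa^2s^2=1-\kappa'^2\sin^2x$. We also use

$$
\Omega=\frac{\pi}{2E},\qquad q=e^{-\Omega h},\qquad A=\frac{\kappa'^2}{2\kappa},\qquad B=2\Omega A=\frac{\pi\kappa'^2}{2\kappa E}. \tag{2}
$$

Positive constants $c,C$ and the constants implicit in $O(\cdot)$ never depend on $n$.

### B. Vehicle models

As in [1], vehicle $k$ obeys

$$
\dot r_k=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k,\qquad k=1,\dots,n. \tag{3}
$$

A *flight* is a solution on $t\ge0$ with measurable, locally bounded inputs. The centroid is $\hat r=\frac1n\sum_kr_k$. We choose coordinates so that the target is at $r_T(t)=wt$, and assume throughout that

$$
0<w<\min_k v_k .
$$

A subscript $k$ on a quantity in (1) or (2) means that it is evaluated at $\kappa_k=w/v_k$.

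### C. Problem formulation

Vehicle $k$ is assigned a circle of radius $R_k>0$ with centre $r_T+c_k$, where the offset $c_k$ is constant. Put $\rho_k=r_k-r_T-c_k$. The *centroid error* and the *spacing error* of a flight are

$$
\varepsilon=\limsup_{t\to\infty}|\hat r-r_T|,\qquad
\delta=\max_k\limsup_{t\to\infty}\big||\rho_k|-R_k\big|. \tag{4}
$$

A flight is *circular* if $|\rho_k|\equiv R_k$ for every $k$. A team is *identical* if $v_k=v$ and $R_k=R$ for every $k$.

For an identical team, let $\varepsilon_n$ be the infimum of $\varepsilon$ over all offsets and all circular flights. Let $\varepsilon_n^0$ be the infimum when all $c_k=0$. Phases and directions of rotation are free in both definitions.

## III. Performance limits, part I: Exact circular spacing

### A. Circular motion about a moving target

We begin with one vehicle and omit its index. Define

$$
\Delta(\psi)=\sqrt{1-\kappa^2\sin^2\psi},\qquad
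\mathcal T(\psi)=\int_0^\psi\Delta(x)\,dx-\kappa\sin\psi,\qquad
\sigma=\frac{v\kappa'^2}{R}.
$$

The function $\mathcal T$ has positive derivative and satisfies $\mathcal T(\psi+2\pi)=\mathcal T(\psi)+4E$. Let $\varphi$ be its inverse, and put $X=\sin\varphi$ and $Y=\cos\varphi$.

**Lemma 1.** *The circular flights of one vehicle are exactly*

$$
\rho(t)=R\big[-X(\tau)+i\,d\,Y(\tau)\big],\qquad \tau=\sigma(t-t_0),\quad d\in\{1,-1\}. \tag{5}
$$

*They have period $T=4E/\sigma$ and peak turning rate $U_0=(v+w)^2/(vR)$.*

*Proof.* Write $\rho=i\ell e^{i\psi}$ with $\ell=|\rho|$. The constraint $|\dot\rho+w|=v$ becomes

$$
(\ell\dot\psi-w\cos\psi)^2+(\dot\ell-w\sin\psi)^2=v^2. \tag{6}
$$

When $\ell\equiv R$, the first bracket never vanishes. Conjugating $\rho$ reverses its sign, so we may take it positive. Then $R\dot\psi=v(\Delta+\kappa\cos\psi)$. Since $(\Delta+\kappa\cos\psi)(\Delta-\kappa\cos\psi)=\kappa'^2$, this is equivalent to $\frac{d}{dt}\mathcal T(\psi)=\sigma$.

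The radial component of the acceleration gives $uv\Delta=R\dot\psi^2$. With $y=\Delta+\kappa\cos\psi$, this reads $u=2vy^3/(R(y^2+\kappa'^2))$. The maximum is $U_0$, attained at $y=1+\kappa$. ∎

We extend circular flights to all real times by (5). The next lemma describes them at complex times. Its sign properties are what will prevent cancellation between vehicles.

**Lemma 2.** *The function $\varphi$ extends holomorphically to $|\operatorname{Im}\tau|<h$. On $0\le\operatorname{Im}\tau\le h$ it is continuous except at $ih+4E\mathbb Z$, and:*

1. *as $\tau\to ih$, we have $X(\tau)-A/(\tau-ih)\to0$ and $e^{i\varphi(\tau)}\to0$;*
2. *$\operatorname{Im}X(\tau)\ge-\operatorname{Im}\tau/(2\kappa)$ for $0\le\operatorname{Im}\tau<h$;*
3. *$\operatorname{Im}X(\tau)\le0$ for $\operatorname{Im}\tau=h$, apart from the exceptional points.*

*Proof.* On the upper half-plane, let $j(s)=\sqrt{(1-\kappa^2s^2)/(1-s^2)}$, with the principal square root. Define

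$$
f(s)=\int_0^sj-\kappa s,\qquad g(s)=\int_0^sj+\kappa s .
$$

Both maps extend continuously to the real axis and commute with the reflection $s\mapsto-\bar s$. The boundary values of $j$ are at least $1$ on $[0,1)$, are positive multiples of $i$ on $(1,1/\kappa)$, and lie in $(0,\kappa)$ on $(1/\kappa,\infty)$.

At infinity, $j(s)=\kappa-As^{-2}+O(s^{-4})$. Thus $f$ has a finite limit there. This limit is purely imaginary by symmetry, and its imaginary part is $h$ by (1). Hence

$$
f(s)=ih+A/s+O(s^{-3}). \tag{7}
$$

As $s$ runs from $0$ to $+\infty$, the point $f(s)$ traverses three pieces:

- the segment $[0,E-\kappa]$;
- an arc $\Gamma$, on which the real part is $E-\kappa s>0$ and the imaginary part increases strictly from $0$ to $h$;
- the horizontal segment from $E-1+ih$ to $ih$.

These pieces and their mirror images form a Jordan curve. By the argument principle, $f$ maps the half-plane conformally onto its interior. Let $D_1$ be the closure of that interior. It is the part of the strip $0\le\operatorname{Im}\tau\le h$ between $-\bar\Gamma$ and $\Gamma$.

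Since $\operatorname{Re}g'\ge\kappa$, the map $g$ is injective and proper on the closed half-plane. It maps the positive real axis to the segment $[0,E+\kappa]$, the arc $2E-\bar\Gamma$, and a horizontal ray at height $h$. Its image is therefore the region above this curve and its mirror image. Let $D_2$ be the part of that image with $\operatorname{Im}\tau\le h$. Then $2E+D_2$ is the part of the strip between $\Gamma$ and $4E-\bar\Gamma$. Consequently $D_1$, $2E+D_2$ and their translates by $4E\mathbb Z$ tile the strip.

Use the branch of $\arcsin$ that maps the upper half-plane onto the upper half-strip $|\operatorname{Re}z|<\pi/2$. Set

$$
\varphi(\tau)=\begin{cases}\arcsin f^{-1}(\tau),&\tau\in D_1\setminus\{ih\},\\ \pi+\arcsin g^{-1}(\tau-2E),&\tau\in2E+D_2,\end{cases}
$$

and extend by $\varphi(\tau+4E)=\varphi(\tau)+2\pi$. On the real axis this is the inverse of $\mathcal T$.

For $s\in[1,1/\kappa]$ we have $f(s)-2E=g(-s)$ and $\arcsin s=\pi+\arcsin(-s)$. The two formulas therefore agree on $\Gamma$, and by symmetry they agree on the other seams. Morera's theorem and Schwarz reflection give the holomorphic extension.

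On $D_1$ we have $X=f^{-1}$. Thus (7) gives the first limit in item 1, and the second follows from $\operatorname{Im}\arcsin s\to+\infty$. Moreover, $\operatorname{Im}X\ge0$ on $D_1$, with equality on its top edge.

On $2E+D_2$ we have $X=-s$, where $s=g^{-1}(\tau-2E)$. There

$$
\operatorname{Im}\tau=\operatorname{Im}f(s)+2\kappa\operatorname{Im}s\ge2\kappa\operatorname{Im}s\ge0 .
$$

Items 2 and 3 follow. ∎

**Lemma 3.** *The Fourier series of $X$ and $Y$ have the form*

$$
X(\tau)=\sum_{m\ge1}\alpha_m\sin m\Omega\tau,\qquad
Y(\tau)=-\frac{\pi\kappa}{4E}+\sum_{m\ge1}\beta_m\cos m\Omega\tau .
$$

*Every $\alpha_m$ is positive, and both $\alpha_m/q^m$ and $\beta_m/q^m$ tend to $B$. In particular, $cq^m\le\alpha_m\le Cq^m$ for all $m$.*

*Proof.* The function $X$ is odd and $Y$ is even. The mean of $Y$ is

$$
\frac1{4E}\int_0^{2\pi}\cos\psi\,(\Delta-\kappa\cos\psi)\,d\psi=-\frac{\pi\kappa}{4E}.
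$$

For $0<y<h$,

$$
\operatorname{Im}X(\xi+iy)=\sum_m\alpha_m\sinh(m\Omega y)\cos m\Omega\xi .
$$

Let $y\uparrow h$. By Lemma 2, the left side converges weakly on $[-2E,2E]$ to a point mass $\pi A$ at zero minus a continuous density $N\ge0$. It has mean zero, so $\int N=\pi A$. Therefore

$$
\alpha_m\sinh(m\Omega h)=\frac1{2E}\int_{-2E}^{2E}(1-\cos m\Omega\xi)\,N(\xi)\,d\xi>0 .
$$

By the Riemann–Lebesgue lemma the right side tends to $\Omega A$, which gives $\alpha_m/q^m\to B$.

The function $Y+iX=e^{i\varphi}$ extends continuously to the closed upper strip. Its coefficient of $e^{-im\Omega\tau}$ is $(\beta_m-\alpha_m)/2$. Computing this coefficient on the line $\operatorname{Im}\tau=h$ and using the Riemann–Lebesgue lemma again gives $\beta_m-\alpha_m=o(q^m)$. ∎

### B. Tracking with identical vehicles and free centres

Consider a circular flight of an identical team, with parameters $t_k,d_k$ in (5). Put $x=\Omega\sigma t$ and $z_k=e^{-i\Omega\sigma t_k}$, and define

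$$
p_m=\sum_kz_k^m,\qquad \tilde p_m=\sum_kd_kz_k^m .
$$

Lemma 3 gives

$$
\frac1n\sum_k\rho_k=\frac Rn\Big[-\sum_{m\ge1}\alpha_m\operatorname{Im}(p_me^{imx})
+i\sum_{m\ge1}\beta_m\operatorname{Re}(\tilde p_me^{imx})-i\frac{\pi\kappa}{4E}\tilde p_0\Big]. \tag{8}
$$

**Theorem 1.** *For an identical team with fixed $v>w>0$ and $R$,*

$$
\varepsilon_n=(1+o(1))\,BRq^n\qquad(n\to\infty).
$$

*This value is attained asymptotically by a time-splay formation with a common direction and a common offset.*

Thus no other phases, and no mixture of directions, can improve even the leading constant of the formation in [10].

*Proof.* Let the $z_k$ be the $n$-th roots of unity and let all $d_k=1$. Only harmonics divisible by $n$ remain in (8). The common offset $c_k=i\pi\kappa R/(4E)$ removes the constant term, leaving

$$
\hat r-r_T=R(-\alpha_n\sin nx+i\beta_n\cos nx)+O(q^{2n}).
$$

This proves the upper bound.

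For the lower bound, it suffices to consider circular flights with $\varepsilon\le2BRq^n$. Each harmonic of $\operatorname{Re}(\hat r-r_T)$ has amplitude at most $2\varepsilon$. By (8) and Lemma 3,

$$
|p_m|\le\eta:=Cnq^{n/2}\qquad(1\le m\le n/2).
$$

Take $n$ large enough that $\eta\le1$, and let $s_m$ be the elementary symmetric functions of the $z_k$. Newton's identities

$$
ms_m=\sum_{l=1}^m(-1)^{l-1}s_{m-l}\,p_l
$$

give $|s_m|\le\eta$ for $1\le m\le n/2$, by induction. Since $|z_k|=1$, we have $|s_{n-m}|=|s_m|$ and $|s_n|=1$. The identity for $m=n$ then yields

$$
|p_n|\ge n-n^2\eta=n(1-o(1)).
$$

Average $\operatorname{Re}(\hat r-r_T)$ over the $n$ shifts $x\mapsto x+2\pi l/n$. The result is bounded by $\varepsilon$ and contains only harmonics divisible by $n$. Half its oscillation is at least $R\alpha_n|p_n|/n-O(q^{2n})=(1-o(1))BRq^n$. ∎

### C. Tracking with identical vehicles on a circle centred at the target

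A vehicle spends more time on the side of its circle where it flies in the target's direction. This causes the constant term in (8). Without offsets, that term can be cancelled only by vehicles rotating the other way. To analyse the resulting subteams we need a power-sum estimate that ignores finitely many harmonics.

**Lemma 4.** *For every integer $M\ge0$ and every $q\in(0,1)$ there is $c>0$ such that, for all $N\ge1$ and all $z_1,\dots,z_N$ of modulus one,*

$$
\sum_{m>M}q^{2m}\Big|\frac1N\sum_kz_k^m\Big|^2\ge cq^{2N}.
$$

*Proof.* Let $G(z)=\frac1N\sum_k(1-z_kz)^{-1}$, and let $Q$ be its Taylor polynomial through degree $M$, so that $Q(0)=1$. The sum to be bounded is the mean of $|G-Q|^2$ on $|z|=q$.

Among the radii $r=2^{M+2}4^l$, $l=0,\dots,M$, there is one such that $Q$ has no zero in $r/2<|z|<2r$. On $|z|=r$ we then have $|Q|\ge2^{-M}$ and $|G|\le1/(r-1)\le2^{-M-1}$.

The polynomial $W=(G-Q)\prod_k(1-z_kz)$ has degree at most $N+M$. Let $\mu(s)$ be the geometric mean of $|W|$ on $|z|=s$. Jensen's formula gives

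$$
\mu(r)\ge2^{-M-1}r^N,\qquad \mu(q)\ge(q/r)^{N+M}\mu(r)\ge2^{-M-1}(q/r)^Mq^N .
$$

Each factor $|1-z_kz|$ has geometric mean one on $|z|=q$. Hence $\mu(q)$ is also the geometric mean of $|G-Q|$ there, and is at most its root mean square. ∎

**Theorem 2.** *Consider an identical team with fixed $v>w>0$ and $R$, and with all $c_k=0$. Then*

$$
\frac{\pi\kappa R}{4En}\le\varepsilon_n^0\le\frac{\pi\kappa R}{4En}+Cq^{n/2}\quad(n\ge3\text{ odd}),\qquad
cq^{n/2}\le\varepsilon_n^0\le Cq^{n/2}\quad(n\text{ even}).
$$

For large even $n$, adding one vehicle therefore makes the best achievable error exponentially larger.

*Proof.* Use two time-splay formations of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, rotating in opposite directions. Equation (8) gives both upper bounds.

For any circular flight, the time average of (8) gives $\varepsilon\ge\pi\kappa R|\tilde p_0|/(4En)$. This proves the lower bound for odd $n$, and also for even $n$ when $\tilde p_0\ne0$.

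In the remaining case, exactly $N=n/2$ vehicles have $d_k=1$. Their power sums are $p_m^+=(p_m+\tilde p_m)/2$. Choose $M$ so that $\alpha_m,\beta_m\ge Bq^m/2$ for $m>M$. By Parseval's identity,

$$
\frac{\varepsilon^2}{R^2}\ge\frac1{2n^2}\sum_{m>M}\big(\alpha_m^2|p_m|^2+\beta_m^2|\tilde p_m|^2\big)
\ge\frac{B^2}{16}\sum_{m>M}q^{2m}\Big|\frac{p_m^+}{N}\Big|^2 .
$$

Lemma 4 completes the proof. ∎

### D. Tracking with non-identical speeds and radii

We now allow arbitrary speeds and radii. Different harmonics of different vehicles can then cancel each other, and (8) no longer applies. However, Lemma 2 shows that each vehicle contributes poles with a positive residue, whatever its speed or direction.

**Theorem 3.** *Let $0<w<\min_kv_k$, and let the radii and offsets be arbitrary. Choose $j$ to minimize $R_jH_j/v_j$, and put*

$$
L=\frac{2H_j^2}{v_j^2}\sum_{k=1}^n(v_k^2-w^2).
$$

*Every circular flight satisfies*

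$$
\varepsilon\ge\varepsilon_*:=\frac{R_j\,(L+1)\,e^{-L-1}}{8n\,\kappa_jH_j}>0. \tag{9}
$$

In particular, if $w$ is fixed and the speeds lie in a fixed compact subinterval of $(w,\infty)$, then $\varepsilon\ge c\,e^{-Cn}\min_kR_k$.

*Proof.* Define

$$
P(t)=\sum_kR_kX_k\big(\sigma_k(t-t_k)\big),\qquad b=\sum_k\operatorname{Re}c_k .
$$

By (5), $\operatorname{Re}(\hat r-r_T)=(b-P)/n$, independently of the directions. Shift time so that $t_j=0$, and put

$$
y_*=\min_k\frac{h_k}{\sigma_k}=\frac{R_jH_j}{v_j},\qquad
\lambda_k=\frac{R_k\sigma_k}{2\kappa_k}=\frac{v_k^2-w^2}{2w},\qquad
a=\frac{R_jA_j}{\sigma_j}=\frac{R_j^2}{2w}.
$$

With $\lambda=\sum_k\lambda_k$, we have $L=2\lambda y_*^2/a$.

By Lemma 2, $P$ is holomorphic for $|\operatorname{Im}t|<y_*$ and bounded on each smaller strip. At height $y\in(0,y_*)$, its $k$-th term has imaginary part at least $-\lambda_ky$. Near $iy_*$, its $j$-th term equals $a/(t-iy_*)$ plus a bounded function.

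For $\Lambda>0$, consider the Fejér kernel

$$
F(t)=\Big(\frac{\sin(\Lambda t/2)}{\Lambda t/2}\Big)^2 .
$$

It is nonnegative on $\mathbb R$, with $F(0)=1$ and $\int F=2\pi/\Lambda$. Adding $\lambda_ky$ makes the imaginary part of each term of $P$ nonnegative. As $y\uparrow y_*$, the pole contributes a point mass $\pi a$ at zero. Therefore

$$
\liminf_{y\uparrow y_*}\int_{\mathbb R}F(t)\operatorname{Im}P(t+iy)\,dt
\ge\pi a-\frac{2\pi\lambda y_*}{\Lambda}=\pi a\Big(1-\frac{L}{\Lambda y_*}\Big). \tag{10}
$$

On the other hand, shifting the contour gives

$$
\int_{\mathbb R}F(t)\big(P(t+iy)-b\big)\,dt=\int_{\mathbb R}F(t-iy)\big(P(t)-b\big)\,dt,
\qquad |F(t-iy)|\le\frac{4e^{\Lambda y}}{\Lambda^2(t^2+y^2)} .
$$

Combine this with (10), take $\Lambda y_*=L+1$, and undo the time shift. The result is

$$
\int_{\mathbb R}\big|\operatorname{Re}(\hat r-r_T)(t)\big|\,\frac{y_*\,dt}{\pi\big((t-t_j)^2+y_*^2\big)}
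\ \ge\ \frac{a(L+1)e^{-L-1}}{4ny_*}=\varepsilon_* . \tag{11}
$$

The weight in (11) has total mass one. The function $\hat r-r_T$ is almost periodic, so the supremum of its modulus on $\mathbb R$ equals $\varepsilon$. This proves (9). ∎

**Remark 1.** The centroid velocity cannot converge to $w$ on a circular flight either. Otherwise the almost periodic function $\dot P$ would vanish identically, contradicting the pole.

### E. Discussion

For an identical team, the ratio of the exponents in Theorems 3 and 1 is

$$
\frac{L}{n\ln(1/q)}=\frac{4HE}{\pi},
$$

which tends to $1$ as $w/v\to1$. Hence the factor $2$ in the definition of $L$ cannot be replaced by a smaller universal constant.

We do not determine the best exponent for each list of non-identical speeds. The next result shows that, for distinct speeds, a small error requires the radii to be tuned to the target speed.

**Proposition 1.** *Fix pairwise distinct speeds and any radii. For all but countably many $w\in(0,\min_kv_k)$, every circular flight, with any offsets, satisfies $\varepsilon\ge\frac1n\sum_kR_k$.*

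*Proof.* The orbital frequency of vehicle $k$ is

$$
\Omega_k\sigma_k=\frac{v_k}{R_k}\,\chi\Big(\frac{w}{v_k}\Big),\qquad \chi(\kappa)=\frac{\pi(1-\kappa^2)}{2E(\kappa)} .
$$

The function $\chi$ is real analytic on $(-1,1)$. It is not a polynomial: otherwise $E$ would be rational, whereas $E$ has a finite limit and an unbounded derivative at $\kappa=1$.

Suppose that $\sum_kl_k\Omega_k\sigma_k$ vanishes identically in $w$, for some integers $l_k$. Comparing Taylor coefficients gives $\sum_kl_k(v_k/R_k)v_k^{-m}=0$ for infinitely many $m$. The speeds are distinct, so all $l_k=0$. By analyticity, the frequencies are therefore rationally independent outside a countable set of $w$.

For such $w$, Kronecker's theorem applies. For any angle $\psi$, there are arbitrarily late times at which all $\rho_k$ are arbitrarily close to $R_ke^{i\psi}$. Choose $e^{i\psi}$ in the direction of $\sum_kc_k$, or arbitrarily if that sum is zero. ∎

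## IV. Performance limits, part II: Approximate spacing and the beacon law

### A. A trade-off for arbitrary controllers

A small radial error does not by itself control the phase of a vehicle, because rapid weaving can delay it. A bound on the turning rate limits this effect.

**Lemma 5.** *Fix $w$, $U$, and compact intervals of speeds in $(w,\infty)$ and of radii in $(0,\infty)$. There are $\delta_0,C>0$ with the following property. Suppose a vehicle with parameters in these intervals satisfies $|u|\le U$ and $\big||\rho|-R\big|\le\eta\le\delta_0$ for $t\ge t_1$. Then for each $t_2\ge t_1$ there is a circular flight $\rho^\circ$ with*

$$
|\rho(t)-\rho^\circ(t)|\le C\eta\,(1+|t-t_2|)\qquad(t\ge t_1).
$$

*Proof.* Write $\rho=i\ell e^{i\psi}$. For small $\delta_0$ we have $\ell\ge R/2$. Since $|\dot\rho|\le2v$ and $|\ddot\rho|\le vU$, both $\dot\psi$ and $\ddot\ell$ are uniformly bounded. Landau's inequality on a half-line, $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$, applied to $\ell-R$, gives $\dot\ell^2\le C\eta$.

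For small $\delta_0$, it follows that $|\dot\ell-w\sin\psi|\le(v+w)/2$. The first bracket in (6) thus has a constant sign, which we make positive by conjugation. Solving (6) for $\dot\psi$ and expanding in $\dot\ell$ and $\ell-R$ gives

$$
\frac{d}{dt}\mathcal T(\psi)=\sigma+G(\psi)\,\dot\ell+O(\eta),
$$

where $G$ is smooth and periodic. Integration by parts gives

$$
\int_{t_2}^tG(\psi)\dot\ell=\big[G(\psi)(\ell-R)\big]_{t_2}^t-\int_{t_2}^tG'(\psi)\dot\psi\,(\ell-R)=O\big(\eta(1+|t-t_2|)\big).
$$

Since $\mathcal T^{-1}$ is Lipschitz, the circular flight with the same direction and the same angle at $t_2$ has the required property. ∎

**Theorem 4.** *Fix $w$, $U$ and parameter intervals as in Lemma 5. There are $C>0$ and $\delta_0\in(0,1/2)$, independent of $n$, such that every flight with parameters in these intervals and with $|u_k|\le U$ satisfies the following.*

1. *If $\delta<\delta_0$, then $\varepsilon+C\delta\ln(1/\delta)\ge\varepsilon_*$, where the second term is read as zero for $\delta=0$.*
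2. *If the team is identical, then $\varepsilon+C\delta\ge\varepsilon_n$. If also all $c_k=0$, then $\varepsilon+C\delta\ge\varepsilon_n^0$.*

The theorem concerns trajectories, so it covers centralized, switching and predictive controllers alike.

*Proof.* Suppose $\delta<\delta_0$, and choose $\eta\in(\delta,\delta_0)$. After some time $t_1$, all radial errors are at most $\eta$ and $|\hat r-r_T|\le\varepsilon+\eta$. Apply Lemma 5 to every vehicle at a time $t_2\ge t_1$. This gives a circular flight, with the same offsets, whose centroid satisfies

$$
|\hat r^\circ-r_T|\le\varepsilon+C\min\{1,\ \eta(1+|t-t_2|)\}\qquad(t\ge t_1). \tag{12}
$$

For item 1, apply (11) to this circular flight. The centre of the weight in (11) is defined modulo the period of vehicle $j$, so we may place it within one period of $t_2$. By (12), the times $t\ge t_1$ contribute at most $\varepsilon+C\eta\ln(1/\eta)$. The integrand $|\operatorname{Re}(\hat r^\circ-r_T)|$ is bounded independently of $t_2$, so the earlier times contribute $o(1)$ as $t_2\to\infty$. Now let $\eta\downarrow\delta$.

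For item 2, the circular flight has period $T$. Using (12) on $[t_2,t_2+T]$ shows that its centroid error is at most $\varepsilon+C\eta$. Again let $\eta\downarrow\delta$. If $\delta\ge\delta_0$, the claim follows by enlarging $C$, since $\varepsilon_n\le\varepsilon_n^0\le R$. ∎

### B. Exact centroid tracking with order-optimal spacing

Theorems 1 and 2 describe the end of the trade-off where $\delta=0$. We now construct flights at the other end.

**Theorem 5.** *Consider an identical team with fixed $v>w>0$ and $R$, and fix $U>U_0$. For all sufficiently large $n$ there is a smooth flight, periodic in the target's frame, such that*

$$
|u_k|\le U,\qquad \hat r\equiv r_T,\qquad \delta\le C\varepsilon_n
$$

*for a suitable common offset. With all $c_k=0$, the same holds with $\delta\le C\varepsilon_n^0$.*

Together with Theorem 4, this shows that the infimum of $\max\{\varepsilon,\delta\}$ has order $q^n$ for free centres. For centres at the target, it has order $q^{n/2}$ for even $n$ and $1/n$ for odd $n$.

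*Proof.* Let $\rho^\circ$ be the flight (5) with $d=1$. Denote its heading by $\theta^\circ$ and its unit normal by $\nu=ie^{i\theta^\circ}$. For a $T$-periodic function $f$, write

$$
\mathcal Mf(t)=\frac1n\sum_{k=1}^nf(t+kT/n).
$$

Let $D$ be $\mathcal M\rho^\circ$ minus its mean. By Lemma 3,

$$
D=O(q^n),\qquad \dot D=O(nq^n),\qquad \ddot D=O(n^2q^n).
$$

We correct the heading so as to remove $\dot D$. For $\zeta\in\mathbb R^2$, define

$$
\Psi(t,\zeta)=\mathcal M\big[v\,e^{i(\theta^\circ+\langle\zeta,\nu\rangle)}\big](t)-w .
$$

This function is $T/n$-periodic in $t$, and its second derivatives for $|\zeta|\le1$ are bounded uniformly in $n$. Moreover,

$$
\Psi(t,0)=\dot D(t),\qquad \partial_\zeta\Psi(t,0)=v\,\mathcal M(\nu\nu^{\mathsf T})(t)=J+O(n^{-2}),
$$

where $J$ is the time average of $v\nu\nu^{\mathsf T}$. The error estimate holds because $\nu$ is smooth and periodic. The matrix $J$ is positive definite because the heading is not constant.

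For large $n$, the map $\zeta\mapsto\zeta-J^{-1}\Psi(t,\zeta)$ is therefore a contraction of a small fixed disc. Its fixed point $\zeta(t)$ is smooth and $T/n$-periodic, and satisfies

$$
\zeta=O(nq^n),\qquad \zeta=-J^{-1}\dot D+O(n^{-2}|\zeta|+|\zeta|^2)=-J^{-1}\dot D+O(q^n).
$$

Since $\partial_t\Psi=\ddot D+O(|\zeta|)$, implicit differentiation gives $\dot\zeta=O(n^2q^n)$.

Set $\theta=\theta^\circ+\langle\zeta,\nu\rangle$. Then $|\dot\theta|\le U_0+o(1)$ and $\mathcal M(ve^{i\theta})\equiv w$. It follows that

$$
\rho(t)=\rho^\circ(0)+\int_0^t(ve^{i\theta}-w)
$$

is $T$-periodic and that $\mathcal M\rho$ is constant. Also,

$$
\dot\rho-\dot\rho^\circ=-v\,\nu\nu^{\mathsf T}J^{-1}\dot D+O(q^n).
$$

Integrating by parts within one period gives $\rho-\rho^\circ=O(q^n)$.

Now let

$$
r_k(t)=wt+\rho(t+kT/n)-\mathcal M\rho .
$$

This flight satisfies (3) and $\hat r\equiv r_T$. With $c_k=-\mathcal M\rho$, it has $\delta=O(q^n)=O(\varepsilon_n)$.

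For zero offsets, construct $\rho$ separately for groups of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and conjugate the second group. Before any translation, their centroids relative to the target are the constants $\mp i\pi\kappa R/(4E)+O(q^{n/2})$. By Theorem 2, the overall centroid is displaced by a constant of size $O(\varepsilon_n^0)$. Translating all vehicles to remove this displacement gives $\hat r\equiv r_T$ and $\delta=O(\varepsilon_n^0)$. ∎

### C. The lag of the beacon-based controller

We finally compare these limits with the combined law of [1], taking the target itself as the reference and zero feedforward. Put $\rho_k=r_k-r_T$ and $z=\hat r-r_T$. With separate gains for its two terms, the law is

$$
u_k=-\gamma_v\langle\dot z,i\dot r_k\rangle-\omega_0\big(1+\gamma\langle\rho_k,\dot r_k\rangle\big),\qquad \gamma_v\ge0,\quad\gamma,\omega_0>0. \tag{13}
$$

**Proposition 2.** *Every solution of (3) and (13) on which all $\rho_k$ remain bounded satisfies*

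$$
\varepsilon\ge\frac{w}{\gamma}\cdot\frac1n\sum_k\frac1{v_k^2}.
$$

*Proof.* Put $\xi_k=-1-u_k/\omega_0$ and $b_k=\rho_k-i\dot r_k/\omega_0$. Then

$$
\dot b_k=-w-\xi_k\dot r_k,\qquad
\gamma\langle b_k,\dot r_k\rangle=\xi_k-\frac{\gamma_v}{\omega_0}\langle\dot z,i\dot r_k\rangle. \tag{14}
$$

Let $\operatorname{av}$ denote time averages along a sequence of horizons on which all the averages below converge. The derivative of a bounded function has average zero. Hence $\operatorname{av}\dot r_k=w$ and $\operatorname{av}(\xi_k\dot r_k)=-w$. By the Cauchy–Schwarz inequality, $\operatorname{av}\xi_k^2\ge w^2/v_k^2$.

Averaging the derivative of $|b_k|^2/2$ gives

$$
-w\operatorname{av}\operatorname{Re}\rho_k=\operatorname{av}\big(\xi_k\langle b_k,\dot r_k\rangle\big). \tag{15}
$$

Summing the first equation of (14) gives $\sum_k\xi_k\dot r_k=-n(w+\dot z)+in\ddot z/\omega_0$. Therefore

$$
\sum_k\xi_k\langle\dot z,i\dot r_k\rangle=-n\frac{d}{dt}\Big(\langle z,iw\rangle+\frac{|\dot z|^2}{2\omega_0}\Big),
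$$

which has average zero. Summing (15) and using the second equation of (14), we obtain

$$
-nw\operatorname{av}\operatorname{Re}z=\frac1\gamma\sum_k\operatorname{av}\xi_k^2\ge\frac{w^2}{\gamma}\sum_k\frac1{v_k^2}.
$$

Since $\varepsilon\ge|\operatorname{av}\operatorname{Re}z|$, the claim follows. ∎

**Remark 2.** The bound does not involve $\gamma_v$, and for a common speed it does not involve $n$. It does not cover the outer position loop of [1], which can move the reference away from the target. Theorem 4 does apply to that loop whenever the turning rates are bounded.

## V. Numerical illustration

The table evaluates the constants for identical teams.

| $w/v$ | $q$ | $B$ | $\pi\kappa/(4E)$ | $\ln(1/q)$ | $L/n$ |
|---|---|---|---|---|---|
| $2/13$ | 0.105 | 6.38 | 0.077 | 2.25 | 10.3 |
| $1/2$ | 0.363 | 1.61 | 0.268 | 1.01 | 2.38 |
| $9/10$ | 0.806 | 0.283 | 0.603 | 0.216 | 0.274 |

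The first row is on the scale of the flight test in [1]. Take $w=2$ m/s, $v=13$ m/s, $R=52$ m and $n=3$. The leading term in Theorem 1 is about $0.39$ m. On a circle centred at the target, Theorem 2 forces an error above $1.3$ m. With $\gamma=10^{-3}$ in SI units, Proposition 2 forces an error above $11.8$ m for the law (13), however many such vehicles are used.

Fast targets are much more demanding. As $w/v\to1$, we have $\ln(1/q)\sim\pi^2(1-w^2/v^2)/8$. At $w/v=0.9$, each further factor of ten in accuracy asymptotically costs about 11 vehicles with free centres, and twice as many with centres at the target.

## VI. Conclusion

For a slower target with constant nonzero velocity, no finite team of constant-speed vehicles can combine exact circular spacing with exact centroid tracking. For large identical teams with a fixed turning-rate bound above $U_0$, the unavoidable error has order $q^n$ when the centres are free. With centres at the target, it has order $q^{n/2}$ or $1/n$, according to parity. This error can be placed entirely in the centroid or entirely in the spacing.

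Two questions remain open here: the optimal error for general non-identical speeds with tuned radii, and feedback stabilization of the flights in Theorem 5.
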